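# A Kimeldorf–Wahba theorem for space–time point patterns

Claude

*Autonomous unpublished manuscript*

**Keywords:** Penalized likelihood; Log-Gaussian Cox process; Partial differential equation regularization; Brascamp–Lieb inequality

## Abstract

For Gaussian data, a smoothing spline coincides with a kriging predictor. Begu et al. (2024) asked whether penalized likelihood and log-Gaussian Cox processes are similarly related. We give a quantitative answer for every point pattern and every Gaussian prior with bounded variance and a flat intercept. It rests on an infinite-dimensional form of Stirling's inequality, with sharp constant 1/12.

We apply it to the space–time estimator of Begu et al., with a common smoothing parameter $\lambda\le1$, on a Lipschitz planar domain or a compact surface. For all configurations of $n$ points, the Hellinger distance between the penalized density estimate and the corresponding posterior mean is at most $C/(n\lambda^{3/4})$. This order is attained when $\lambda\to0$ and $n\lambda\to\infty$. For $\lambda=n^{-4/7}$ it is $n^{-4/7}$, the square of the nonparametric estimation rate. No model for the data is assumed.

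## 1. Introduction

Disease cases, earthquakes and many other events are recorded as points in space and time. Two methodologies are widely used to recover their intensity.

The first maximizes a Poisson likelihood with a roughness penalty on the log-intensity. It goes back to Silverman (1982) and Gu and Qiu (1993). Ferraccioli et al. (2021) adapted it to complicated regions, and Begu et al. (2024) extended it to space–time under the name STDE-PDE.

The second treats the log-intensity as a Gaussian field and reports the posterior mean of the intensity. This is the Log-Gaussian Cox Process (LGCP) of Møller et al. (1998), often fitted with the tools of Rue et al. (2009) and Lindgren et al. (2011).

In geostatistics the two corresponding methods agree for every data set (Kimeldorf and Wahba, 1970). Begu et al. (2024, Section 8) raise the analogous question for point patterns, noting that it was unexplored even in one and two dimensions. The formal link is familiar: the penalized estimate is a posterior mode (Leonard, 1978; see also Miller et al., 2020; Seaton et al., 2026). But the posterior is skewed and infinite-dimensional, so its mode need not be near its mean.

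The closest quantitative work concerns Laplace's method (Tierney and Kadane, 1986; Ogden, 2021) and Gaussian variational inference (Katsevich and Rigollet, 2024). Katsevich and Spokoiny (2025) bound the total variation error of the Laplace approximation. They require a nearly constant Hessian on a set carrying the posterior, and their bound is small, typically, when the squared effective dimension is much less than $n$. Katsevich and Katsevich (2026) reach larger dimensions under bounds on higher derivatives. Such conditions are hard to justify for strongly localized patterns, such as earthquakes along faults, where the fitted intensity varies by many orders of magnitude.

In this work we prove a correspondence that, like that of Kimeldorf and Wahba, holds for every data set. It needs no upper or lower bound on the intensity, no independence of the points, and no condition making the posterior nearly Gaussian. The main step replaces Taylor expansion by the geometric Brascamp–Lieb inequality, with the statistical leverages as weights. This reduces the posterior to one-dimensional gamma laws. The device is modeled on Ball's (1989) estimate for sections of cubes, and we use its entropy form (Carlen and Cordero-Erausquin, 2009; Lehec, 2013).

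Section 2 defines the two methods and Section 3 states the results. Sections 4 and 5 treat computation and confidence bands, and Section 6 discusses limitations. Proofs are in the appendices.

## 2. Penalized likelihood and log-Gaussian Cox processes

Let $\mathcal X$ carry a finite nonzero measure, to which unlabelled integrals refer. The data are arbitrary points $x_1,\dots,x_n\in\mathcal X$, with $n\ge1$. The following assumption holds throughout.

**Assumption 1.** The map $\phi=(\phi_k)_{k\ge1}:\mathcal X\to\ell^2$ is measurable and bounded.

Let $V$ consist of the functions $g=c_0+\sum_{k\ge1}c_k\phi_k$, identified with their coefficients, for which $\|g\|^2:=\sum_{k\ge1}c_k^2<\infty$. Write $\langle\cdot,\cdot\rangle$ for the associated bilinear form. For a bounded measurable offset $b$, let $g_b$ minimize

$$L_b(g)=-\sum_{i=1}^n g(x_i)+\int e^{g+b}+\tfrac12\|g\|^2$$

over $V$, and put $\gamma_b=e^{g_b+b}$. The **penalized likelihood estimate** is $\hat\gamma=\gamma_0=e^{\hat g}$.

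Under the corresponding prior $\Pi_0$, the intercept $c_0$ has Lebesgue measure and the other coefficients are independent standard normal variables. The LGCP posterior and the **posterior mean intensity** are

$$\Pi(dg)=\frac1m\exp\Big\{\sum_i g(x_i)-\int e^g\Big\}\Pi_0(dg),\qquad \bar\gamma(x)=\mathbb E_\Pi e^{g(x)} .$$

Both $\hat\gamma$ and $\bar\gamma$ have mass $n$. The density estimates are $\hat f=\hat\gamma/n$ and $\bar f=\bar\gamma/n$.

We write $\operatorname{KL}$ for relative entropy, and set

$$H^2(\gamma,\gamma')=\int(\sqrt\gamma-\sqrt{\gamma'})^2,\qquad D(\gamma,\gamma')=\int(\gamma-\gamma')\log\frac{\gamma}{\gamma'}\ \ge\ 4H^2(\gamma,\gamma').$$

**The space–time model.** Let $\mathcal D$ be a bounded connected Lipschitz domain in $\mathbb R^2$, or a compact connected smooth surface. Take $\mathcal X=\mathcal D\times[0,T]$. With a common smoothing parameter, the STDE-PDE penalty is

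$$R(g)=\lambda\int\{(\Delta_{\mathcal D}g)^2+(\partial_t^2g)^2\},$$

with Neumann conditions in space and time, understood spectrally.

Let $0=\eta_0<\eta_1\le\cdots$ be the eigenvalues of $-\Delta_{\mathcal D}$. Let $e_{jl}$ be the normalized product of its $j$th eigenfunction with $\cos(\pi lt/T)$, and put $\rho_{jl}=\eta_j^2+(\pi l/T)^4$. The choice

$$\phi_{jl}=e_{jl}/\sqrt{2n\lambda\rho_{jl}},\qquad (j,l)\ne(0,0),\tag{1}$$

gives $\frac12\|g\|^2=nR(g)$. Then $\hat f$ is the STDE-PDE density estimate.

## 3. Theoretical properties

### 3.1. Well-posedness and an exact representation

After minimizing over $c_0$, the functional $L_b$ is continuous and strongly convex. Hence $g_b$ exists, is unique, and is characterized by

$$\langle g_b,u\rangle+\int\gamma_bu=\sum_i u(x_i),\qquad u\in V.\tag{2}$$

For a nonzero integrable $\gamma\ge0$, define the variance function and the degrees of freedom by

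$$v[\gamma](x)=\sup_{u\in V\setminus\{0\}}\frac{u(x)^2}{\|u\|^2+\int\gamma u^2},\qquad \operatorname{df}(\gamma)=\int\gamma\,v[\gamma].$$

Write $v_b=v[\gamma_b]$ and $\hat v=v_0$. Let $G_b$ be the Gaussian law with mean $g_b$ and precision form $\|u\|^2+\int\gamma_bu^2$. Its pointwise variance is $v_b$, and $G_0$ is the Laplace approximation. Finally, set

$$\kappa=\frac1n+\sup_{x,y}|\phi(x)-\phi(y)|^2 .$$

**Proposition 1.**

(a) *The posterior is proper. If $\bar g=\mathbb E_\Pi g$ and $\bar b=\log\bar\gamma-\bar g$, then $0\le\bar b\le\kappa$ and $\bar\gamma=\gamma_{\bar b}$.*

(b) *There is exactly one bounded offset $\tilde b$ with $\tilde b=v_{\tilde b}/2$.*

**Proof.** See Appendix A. □

Thus the LGCP estimate is exactly a penalized likelihood estimate, with an intractable offset. Part (b) supplies a computable substitute, the Gaussian variational solution (Opper and Archambeau, 2009). In finite dimensions (b) is known (Khan et al., 2013; Arridge et al., 2018). We write $\tilde g,\tilde\gamma,\tilde v,\tilde G$ for the objects with offset $\tilde b$, and $\tilde f=\tilde\gamma/n$.

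### 3.2. A Stirling inequality for the posterior

Let $\chi(s)=e^s-1-s$, and let

$$S(a)=\log\Gamma(a)-(a-\tfrac12)\log a+a-\tfrac12\log2\pi$$

be Stirling's remainder. It satisfies $0<S(a)<1/(12a)$ for all $a>0$.

Let $\Pi_x$ be the posterior law of $e^{g(x)}$. Let $\Gamma_{b,x}$ be the gamma law with mean $\gamma_b(x)$ and shape $1/v_b(x)$.

**Theorem 1.** *For every point pattern and every bounded offset $b$,*

$$\operatorname{KL}(G_b\|\Pi)+\int\gamma_bv_b\operatorname{KL}(\Pi_x\|\Gamma_{b,x})\le\Delta_b:=\int\gamma_b\big\{v_bS(1/v_b)+\chi(v_b/2-b)\big\}.\tag{3}$$

*Moreover, $H^2(\gamma_b,\bar\gamma)\le\Delta_b$. For the variational offset,*

$$\Delta_{\tilde b}\le\frac1{12}\int\tilde\gamma\,\tilde v^2 .$$

*Equality holds in (3) when $\phi=0$ and $b$ is constant, and the constant $1/12$ in the resulting bound on $\operatorname{KL}(\tilde G\|\Pi)$ cannot be reduced.*

**Proof.** See Appendix B. □

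**Theorem 2.** *For every point pattern,*

$$H^2(\hat\gamma,\bar\gamma)\le\min\Big\{0.3\int\tilde\gamma\tilde v^2,\ \ 1.5\int\tilde\gamma\tilde v\log(1+\tilde v)\Big\},\tag{4}$$

$$H^2(\tilde\gamma,\bar\gamma)\le\min\{1/12,\kappa\}\int\tilde\gamma\tilde v^2.\tag{5}$$

**Proof.** See Appendix C. □

The usual measure of stochastic error on this scale is the number of degrees of freedom, $\int\tilde\gamma\tilde v$. The bound (4) carries an extra factor of the local variance.

### 3.3. Bounds that are uniform over point patterns

We now remove the dependence on the data.

**Assumption 2.** For some $r>0$ and $\tau\ge1/n$, and all integers $M\ge0$,

$$\sup_x\sum_{k>M}\phi_k(x)^2\le\tau(1+M)^{-r}.$$

This concerns the prior only. For example, Whittle–Matérn fields of smoothness $\nu>0$ on $\mathcal D$, defined through the Neumann Laplacian, satisfy it with $r=\nu$.

Put $\varepsilon=(n\tau)^{1/(1+r)}/n$. By Lemma 1 in Appendix A, every intensity of mass $n$ has $O(n\varepsilon)$ degrees of freedom.

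**Theorem 3.** *Under Assumption 2, for every point pattern,*

$$H^2(\hat f,\bar f)\le C_r\begin{cases}\varepsilon^2,&r<1,\\ \varepsilon^2\log(2+1/\varepsilon),&r=1,\\ \varepsilon^{1+1/r},&r>1,\end{cases}$$

*where $C_r$ depends only on $r$.*

**Proof.** See Appendix D. □

In all three cases the bound is $o(\varepsilon)$ as $\varepsilon\to0$. For STDE-PDE we obtain the exact order.

**Theorem 4.** *Consider the space–time model (1).*

(a) *There is $C=C(\mathcal D,T)$ such that, for all $n\ge1$, all $0<\lambda\le1$ and all point patterns,*

$$H(\hat f,\bar f)\le\frac{C}{n\lambda^{3/4}},\qquad H(\tilde f,\bar f)\le\frac{C}{\sqrt{n\lambda}}\cdot\frac1{n\lambda^{3/4}},\qquad \operatorname{KL}(\tilde G\|\Pi)\le\frac{C}{n\lambda^{3/2}} .$$

(b) *If $\lambda\to0$ and $n\lambda\to\infty$, then*

$$\sup_{x_1,\dots,x_n}\int|\hat f-\bar f|\ \asymp\ \sup_{x_1,\dots,x_n}H(\hat f,\bar f)\ \asymp\ \frac1{n\lambda^{3/4}} .$$

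**Proof.** See Appendices D and E. □

**Remark 1.** Part (a) is deterministic. Let the $n$ points have any joint law, and let $\lambda\in[\lambda_n,1]$ be chosen from the data by any rule. By Minkowski's inequality, the root mean squared Hellinger errors of $\hat f$ and $\bar f$, for any target density, differ by at most $C/(n\lambda_n^{3/4})$.

**Remark 2.** The value $\lambda=n^{-4/7}$ balances $\lambda$ against $\lambda^{-3/4}/n$. It corresponds to the classical rate $n^{-2/7}$ for two derivatives in three variables. The two estimates then differ by $O(n^{-4/7})$, which is below even the parametric rate.

The exponent $3/4$ comes from counting all pairs $(j,l)$. It differs from the exponent $1/2$ in Theorem 2 of Begu et al. (2024), which we do not use.

## 4. Estimation procedure

Theorems 1 and 2 also apply to a discretized model whose penalty vanishes only on constants. The base measure may be a quadrature rule with positive weights, and no mesh regularity is needed.

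Let $\mathbf z(x)$ be the vector of basis functions and $P$ the Hessian of the discretized penalty $R$. Then

$$\hat v(x)=\frac1n\,\mathbf z(x)^\top\Big(\int\hat f\,\mathbf z\mathbf z^\top+P\Big)^{-1}\mathbf z(x).$$

Up to a constant factor, this is the variance in equation (11) of Begu et al. (2024). Hence $\Delta_0$ can be evaluated from a single penalized fit. It bounds the squared distance to the exact posterior mean of the discretized model, without posterior simulation. The more accurate estimate $\tilde\gamma$ solves the convex problem (A.2).

## 5. Confidence bands

Begu et al. (2024) build their bands on a Bayesian analogy. Theorem 1 measures its accuracy. Let $\hat m$ be the Laplace approximation to the marginal likelihood $m$, given in Appendix B. Let $q(x)$ be the posterior probability that $g(x)$ lies in $\hat g(x)\pm z_{1-\alpha/2}\sqrt{\hat v(x)}$.

**Corollary 1.** *For every point pattern, $\|\Pi-G_0\|_{TV}^2\le\Delta_0/2$, and*

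$$\int\hat\gamma\hat v\,\{q-(1-\alpha)\}^2\le2\Delta_0,\qquad -\int\hat\gamma\,\chi(\hat v/2)\le\log\frac m{\hat m}\le\frac1{12}\int\hat\gamma\hat v^2 .$$

*In model (1) with $1/n\le\lambda\le1$, we have $\Delta_0\le C/(n\lambda^{3/2})$ and $\Delta_0/\operatorname{df}(\hat\gamma)\le C/(n\lambda)$.*

**Proof.** See Appendices B and D. □

When $n\lambda\to\infty$, the intervals therefore have the nominal posterior probability in the limit, on average over the leverage measure $\hat\gamma\hat v$ and uniformly over patterns.

## 6. Discussion and future research directions

With the same operator and smoothing parameter, penalized likelihood and the LGCP give nearly the same estimate whenever $\varepsilon$ is small. In that regime, appreciable differences between implementations must come from the operator, its tuning or the numerical approximation.

Several questions remain. The lower bound is proved only for $n\lambda\to\infty$, and we do not claim that Theorem 3 is sharp for $r\ge1$. Corollary 1 concerns posterior probability and does not establish frequentist coverage. Assumption 1 excludes the second-order penalty in three spatial dimensions plus time, where the prior variance is infinite.

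## Appendix A. Preliminaries and proof of Proposition 1

Let $\Phi=(1,\phi)$, $Q=\operatorname{diag}(0,1,1,\dots)$ and $F_\gamma=\int\gamma\,\Phi\otimes\Phi$. For nonzero $\gamma\ge0$, the operator $Q+F_\gamma$ is positive, injective, and a trace class perturbation of the identity. It therefore has a bounded inverse $K$, and $v[\gamma](x)=\Phi(x)\cdot K\Phi(x)$.

**Lemma 1.** *The function $v[\gamma]$ decreases with $\gamma$, while $\operatorname{df}(\gamma)$ increases, and*

$$\operatorname{df}(\gamma)\le1+\sum_{k\ge1}\min\Big\{1,\int\gamma\phi_k^2\Big\}.$$

*If $\int\gamma=n$, then $1/n\le v[\gamma]\le\kappa$. For positive $\gamma,\gamma'$ with variance functions $v,v'$,*

$$\int(\gamma\wedge\gamma')|v-v'|\le2H(\gamma,\gamma')\Big\{\Big(\int\gamma v^2\Big)^{1/2}+\Big(\int\gamma'v'^2\Big)^{1/2}\Big\}.\tag{A.1}$$

**Proof.** The operator $K$ decreases with $\gamma$. Also,

$$\operatorname{df}(\gamma)=\operatorname{tr}(I-KQ)=1+\sum_{k\ge1}(1-K_{kk}),\qquad K_{kk}\ge\Big(1+\int\gamma\phi_k^2\Big)^{-1}.$$

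This proves the first claims.

Let $\int\gamma=n$. Taking $u=1$ gives $v\ge1/n$. Comparing $u(x)$ with $n^{-1}\int\gamma u$ gives

$$|u(x)|\le n^{-1/2}\Big(\int\gamma u^2\Big)^{1/2}+(\kappa-1/n)^{1/2}\|u\|,$$

so $v\le\kappa$ by Cauchy–Schwarz.

Finally, let $\beta=\gamma\wedge\gamma'$, so that $v[\beta]\ge v\vee v'$. Since $\operatorname{df}(\beta)\le\operatorname{df}(\gamma)$,

$$\int\beta(v[\beta]-v)\le\int(\gamma-\beta)v\le2\int|\sqrt\gamma-\sqrt{\gamma'}|\sqrt\gamma\,v .$$

Add the same bound for $\gamma'$ and apply Cauchy–Schwarz. □

**Proof of Proposition 1(a).** Write $g=c_0+\xi$ and change variables from $c_0$ to $Y=\int e^g$. Then $Y$ is Gamma$(n,1)$ and independent of $\xi$. Relative to its prior, $\xi$ has density proportional to

$$e^{\sum_i\xi(x_i)}\Big(\int e^\xi\Big)^{-n}.$$

By Jensen's inequality, $(\int e^\xi)^{\pm1}$ has prior moments of all orders, uniformly over truncations of the series $\xi$. So does the displayed density. Hence $\Pi$ is proper, $\sup_x\mathbb E_\Pi g(x)^2<\infty$, $\int\bar\gamma=n$, and the series for $g(x)$ converges in $L^1(\Pi)$.

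We have $g(x)=\log Y+\zeta$, where $\zeta=\xi(x)-\log\int e^\xi$. Truncate $\xi$ to finitely many terms. The displayed density is log-concave in the coefficients, and $\zeta$ is $L$-Lipschitz with $L^2=\kappa-1/n$.

For a law with log-concave density relative to the standard Gaussian, every $L$-Lipschitz $\zeta$ satisfies $\log\mathbb Ee^{\zeta-\mathbb E\zeta}\le L^2/2$ (Bakry et al., 2014, Corollary 5.7.2 and Proposition 5.4.1). The uniform moment bounds let us remove the truncation. Since $\log\mathbb EY-\mathbb E\log Y\le1/n$, we get $\bar b\le\kappa$. Jensen's inequality gives $\bar b\ge0$.

Integration by parts in $c_k$, for $k\ge1$, gives

$$\mathbb E_\Pi c_k=\sum_i\phi_k(x_i)-\int\bar\gamma\phi_k .$$

Thus $\bar g\in V$, and it satisfies (2) with offset $\bar b$. □

**Proof of Proposition 1(b).** Following the dual formulation of Khan et al. (2013), minimize

$$\int\gamma\log\gamma+\tfrac12\Big|\sum_i\phi(x_i)-\int\gamma\phi\Big|^2-\tfrac12\log\det(Q+F_\gamma)\tag{A.2}$$

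over $\gamma\ge0$ of mass $n$. Here $\det$ is the Fredholm determinant.

The functional is strictly convex and lower semicontinuous in $L^1$. Since $\log\det(Q+F_\gamma)\le\operatorname{tr}F_\gamma$ is bounded above, its sublevel sets are uniformly integrable. A unique minimizer therefore exists.

The last two terms are convex, with derivative $-U$, where

$$U=c\cdot\phi+v[\gamma]/2,\qquad c=\sum_i\phi(x_i)-\int\gamma\phi .$$

The function $U$ is bounded. Hence $\gamma$ is the minimizer if and only if $\gamma=e^{c_0+U}$ for some $c_0$. This is (2) with $b=v[\gamma]/2$. □

## Appendix B. Proof of Theorem 1

The next lemma is the entropic Brascamp–Lieb inequality. We include Lehec's argument to cover infinitely many coordinates.

**Lemma 2.** *Let $Z_0,Z_1,\dots$ be independent standard normal variables under $G$. Let $u_x\in\ell^2$ be a measurable family of unit vectors, and let $\mu$ be a measure such that $\int(u_x\cdot a)^2\mu(dx)\le|a|^2$ for all $a\in\ell^2$. For $\Pi\ll G$, let $\pi_x$ be the law of $\sum_ku_{x,k}Z_k$ under $\Pi$. Then*

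$$\int\operatorname{KL}(\pi_x\|N(0,1))\,\mu(dx)\le\operatorname{KL}(\Pi\|G).$$

**Proof.** We use the following fact (Lehec, 2013). If $B$ is a Brownian motion in $\mathbb R^M$ and $a_t$ is an adapted drift, the law of $B_1+\int_0^1a_t\,dt$ has relative entropy at most $\frac12\mathbb E\int_0^1|a_t|^2dt$ with respect to $N(0,I)$. Every law of finite relative entropy has such a representation with equality.

Assume $\operatorname{KL}(\Pi\|G)<\infty$. Represent the $\Pi$-law of the first $M$ variables $Z_k$ with equality. Let $u_x^M$ be the truncation of $u_x$, and let $\pi_x^M$ be the law of $u_x^M\cdot Z/|u_x^M|$. The one-dimensional case gives

$$|u_x^M|^2\operatorname{KL}(\pi_x^M\|N(0,1))\le\tfrac12\mathbb E\int_0^1(u_x^M\cdot a_t)^2dt ,$$

where the left side is zero if $u_x^M=0$. The $\mu$-integral of the right side is at most $\operatorname{KL}(\Pi\|G)$.

Since $\Pi\ll G$, the laws $\pi_x^M$ converge weakly to $\pi_x$. Lower semicontinuity of relative entropy and Fatou's lemma finish the proof. □

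**Proof of Theorem 1.** Write $\gamma,v,G$ for $\gamma_b,v_b,G_b$, and put $h=g-g_b$. By the Cameron–Martin formula and (2), the posterior law of $h$ has $\Pi_0$-density proportional to $\exp\{-\int\gamma(e^{h-b}-h)\}$. Under $G$, its density is proportional to $\exp\{-\frac12\int\gamma h^2\}$. Therefore

$$\frac{d\Pi}{dG}=\frac{e^{-W}}{J},\qquad W=\int\gamma(x)\,w_x(h(x)),\qquad w_x(s)=e^{s-b(x)}-1-s-\frac{s^2}2,$$

where $J=\mathbb E_Ge^{-W}$. The variable $W$ is integrable under both laws, so

$$\operatorname{KL}(\Pi\|G)=-\mathbb E_\Pi W-\log J,\qquad \operatorname{KL}(G\|\Pi)=\int\gamma(e^{v/2-b}-1-v/2)+\log J.\tag{B.1}$$

Under $G$ we can write $h(x)=\sqrt{v(x)}\,u_x\cdot Z$, with unit vectors $u_x=K^{1/2}\Phi(x)/\sqrt{v(x)}$. They satisfy

$$\int\gamma v\;u_x\otimes u_x=K^{1/2}F_\gamma K^{1/2}\preceq I .$$

So Lemma 2 applies with $\mu=\gamma v$.

Fix $x$ and put $a=1/v(x)$. Tilt the law $N(0,v(x))$ of $h(x)$ by $e^{-aw_x}$. The quadratic terms cancel, and $s=h(x)-b(x)$ acquires a density proportional to $e^{-a\chi(s)}$. Then $e^{g(x)}=\gamma(x)e^s$ has law $\Gamma_{b,x}$. Euler's integral gives

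$$\int_{\mathbb R}e^{-a\chi(s)}ds=e^aa^{-a}\Gamma(a)=\sqrt{2\pi/a}\;e^{S(a)}.\tag{B.2}$$

The normalizing constant of the tilt is thus $e^{ab(x)+S(a)}$, and

$$\operatorname{KL}(\Pi_x\|\Gamma_{b,x})=\operatorname{KL}(\pi_x\|N(0,1))+a\,\mathbb E_\Pi w_x(h(x))+ab(x)+S(a).$$

Multiply by $\gamma v$ and integrate. By Lemma 2 and (B.1), the terms $\mathbb E_\Pi W$ cancel:

$$\int\gamma v\operatorname{KL}(\Pi_x\|\Gamma_{b,x})\le-\log J+\int\gamma\{b+vS(1/v)\}.\tag{B.3}$$

Adding the second identity in (B.1) proves (3). The bound on $\Delta_{\tilde b}$ follows from $S(a)<1/(12a)$.

Let $\Gamma'_x$ be the gamma law with shape $a$ and mean $\bar\gamma(x)$. Comparing the two gamma densities gives

$$\operatorname{KL}(\Pi_x\|\Gamma_{b,x})=\operatorname{KL}(\Pi_x\|\Gamma'_x)+a\,\chi\big(\log(\bar\gamma(x)/\gamma(x))\big).\tag{B.4}$$

Since $\chi(z)\ge(e^{z/2}-1)^2$, this yields $H^2(\gamma,\bar\gamma)\le\Delta_b$.

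If $\phi=0$ and $b$ is constant, the model is one-dimensional, $v=1/n$, and $\mu$ has mass one. Lemma 2 and (3) are then equalities. For $b=1/(2n)$ we get $\operatorname{KL}(\tilde G\|\Pi)=S(n)\sim1/(12n)$, while $\int\tilde\gamma\tilde v^2=1/n$. □

**Proof of Corollary 1, general claims.** The first bound is Pinsker's inequality.

Take $b=0$, and let $G_x$ be the law of $e^{g(x)}$ under $G_0$. The tilt above gives $\int\hat\gamma\hat v\operatorname{KL}(G_x\|\Gamma_{0,x})=\Delta_0$. Pinsker's inequality and the triangle inequality give

$$\|\Pi_x-G_x\|_{TV}^2\le\operatorname{KL}(\Pi_x\|\Gamma_{0,x})+\operatorname{KL}(G_x\|\Gamma_{0,x}).$$

Integrating proves the second bound.

Finally, $\hat m=\sqrt{2\pi}\,e^{-L_0(\hat g)}\det(Q+F_{\hat\gamma})^{-1/2}$, so $m/\hat m=J$. The last two bounds follow from (B.1) and (B.3), because relative entropies are nonnegative. □

## Appendix C. Proof of Theorem 2

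Subtract (2) for two offsets $b,b'$ and take $u=g_b-g_{b'}$. This gives

$$D(\gamma_b,\gamma_{b'})+\|g_b-g_{b'}\|^2=\int(\gamma_b-\gamma_{b'})(b-b').$$

With $z=\log(\gamma_b/\gamma_{b'})$, it follows that

$$D(\gamma_b,\gamma_{b'})+2\|g_b-g_{b'}\|^2=\int(\gamma_b-\gamma_{b'})\{2(b-b')-z\}.\tag{C.1}$$

**Proof of (4).** Take $b=\tilde v/2$ and $b'=0$. The integrand in (C.1) is $\tilde\gamma(1-e^{-z})(\tilde v-z)$. It is positive only for $0<z<\tilde v$, where $1-e^{-z}\le\min(z,1)$. Hence

$$D(\tilde\gamma,\hat\gamma)+2\|\tilde g-\hat g\|^2\le\int\tilde\gamma\min\{\tilde v^2/4,\tilde v\}.\tag{C.2}$$

By $H^2\le D/4$, Theorem 1 and the triangle inequality,

$$H^2(\hat\gamma,\bar\gamma)\le(1/4+1/\sqrt{12})^2\int\tilde\gamma\tilde v^2\le0.3\int\tilde\gamma\tilde v^2 .$$

For the other bound, we use

$$\min(v/4,1)\le\log(1+v),\qquad S(1/v)\le\tfrac12\log(1+v).$$

For $v\le4$, both follow from concavity and $S(1/v)\le v/12$. For $v\ge4$ the first is clear. For the second, put $a=1/v\le1/4$ and note that

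$$S(a)-\tfrac12\log v=\log\Gamma(1+a)+a-a\log a-\tfrac12\log2\pi<0 .$$

The triangle inequality now gives the constant $(1/2+1/\sqrt2)^2<1.5$.

**Proof of (5).** Theorem 1 gives the constant $1/12$, so assume $\kappa\le1$. Fix $x$ and write

$$v=\tilde v(x)=1/a,\qquad k=\operatorname{KL}(\Pi_x\|\Gamma_{\tilde b,x}),\qquad d=\bar b(x)-v/2 .$$

Then $v\le\kappa$ and $|d|\le\kappa$.

Let $s=g(x)-\log\bar\gamma(x)$, so that $\mathbb E_\Pi\chi(s)=\bar b(x)$. Under $\Gamma'_x$ and for $|t|\le1/2$, formula (B.2) gives

$$\log\mathbb Ee^{ta\chi(s)}=-\tfrac12\log(1-t)+S(a(1-t))-S(a)\le\frac t2+\frac{t^2}2+\frac v6 .$$

The variational formula for relative entropy and (B.4) imply $td/v\le k+t^2/2+v/6$. Choosing $t=d/(2\kappa)$ and using $v\le\kappa$ gives $d^2\le\frac83\kappa v(k+v/6)$. By Theorem 1,

$$\int\tilde\gamma d^2\le\tfrac23\kappa\int\tilde\gamma\tilde v^2 .$$

Now apply (C.1) to $\bar b$ and $\tilde b$, as Proposition 1(a) allows. The integrand is $\tilde\gamma(e^z-1)(2d-z)$. It is positive only when $z$ lies between $0$ and $2d$. There $|z|\le2$, so $|e^z-1|\le4|z|$ and the integrand is at most $4\tilde\gamma d^2$. Hence

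$$H^2(\tilde\gamma,\bar\gamma)\le D(\tilde\gamma,\bar\gamma)/4\le\int\tilde\gamma d^2 ,$$

which proves (5). □

## Appendix D. Proofs of Theorems 3 and 4(a)

**Proof of Theorem 3.** Let $\gamma$ be any intensity of mass $n$, and let $v=v[\gamma]$. Then $v\le\kappa\le5\tau$.

For $0<t\le5\tau$, put $B=\{v>t\}$ and $w=\int_B\gamma$. If $w>0$, Lemma 1 gives, for every $M$,

$$tw\le\int_B\gamma\,v[\gamma1_B]=\operatorname{df}(\gamma1_B)\le1+M+w\tau(1+M)^{-r}.$$

Choose $M=\lfloor(2\tau/t)^{1/r}\rfloor$, which makes the last term at most $tw/2$. Since $\tau^{1/r}=n\varepsilon^{1+1/r}$, we obtain, for all $t>0$,

$$\int_{\{v>t\}}\gamma\le n\min\{1,\ C_r(\varepsilon/t)^{1+1/r}\}.\tag{D.1}$$

For $r<1$, integrating against $2t\,dt$ gives

$$\int\gamma\,v[\gamma]^2\le C_rn\varepsilon^2\quad\text{for every }\gamma\text{ of mass }n.\tag{D.2}$$

For $r\ge1$, integrate (D.1) against $(t\log(1+t))'\le2\log(1+t)$. This bounds $n^{-1}\int\gamma v\log(1+v)$ by $C\varepsilon^2\log(2+1/\varepsilon)$ if $r=1$, and by $C_r\varepsilon^{1+1/r}$ if $r>1$. Take $\gamma=\tilde\gamma$ and apply (4). □

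**Proof of Theorem 4(a).** The Neumann heat kernel of $\mathcal D$ is at most $C/s$ at times $0<s\le1$. This is classical for compact smooth surfaces; for Lipschitz domains see Davies (1989, Theorem 2.4.4).

Hence, for $u\ge1$, the squares of the spatial eigenfunctions with $\eta_j\le u$ sum to at most $Cu$ at every point. It follows that

$$\sup_x\sum_{\rho_{jl}\le u}e_{jl}(x)^2\le Cu^{3/4},\qquad u\ge1.\tag{D.3}$$

Integrating shows that there are at most $Cu^{3/4}$ such indices. Summing over dyadic ranges gives

$$\sup_x\sum_{\rho_{jl}>u}e_{jl}(x)^2/\rho_{jl}\le Cu^{-1/4}.$$

Order the functions (1) by increasing $\rho_{jl}$. Assumptions 1 and 2 then hold with $r=1/3$ and $\tau=C/(n\lambda)$, where $C\ge1$. Thus $\varepsilon\asymp1/(n\lambda^{3/4})$ and $\kappa\le C/(n\lambda)$. The three bounds follow from (D.2) and Theorems 1 and 2. □

If $n\lambda\ge1$, then $\hat v\le\kappa\le C$, so $\Delta_0\le C\int\hat\gamma\hat v^2$. The last claims of Corollary 1 follow from (D.2) and from $\int\hat\gamma\hat v^2\le\kappa\operatorname{df}(\hat\gamma)$.

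## Appendix E. Proof of Theorem 4(b)

Here $\kappa\to0$ and $\varepsilon\asymp1/(n\lambda^{3/4})\to0$. The $L^1$ distance between densities is at most $2H$, and part (a) gives $H(\tilde f,\bar f)=o(\varepsilon)$. It therefore suffices to find patterns with $\int|\tilde\gamma-\hat\gamma|\ge cn\varepsilon$ for large $n$.

**Step 1: an intensity whose variance function oscillates.** Let $\psi=\cos\omega t$, with $\omega=\pi l_0/T$ and $l_0=\lfloor a_0\lambda^{-1/4}\rfloor$. For $0\le\theta\le1/2$, set

$$\beta_\theta=\frac n{|\mathcal X|}(1+\theta\psi),\qquad N_\theta=\beta_\theta+2n\lambda\,\partial_t^4\log\beta_\theta .$$

Both have mass $n$. Since $|\partial_t^4\log\beta_\theta|\le C\omega^4$, we can fix $a_0>0$ so small that $N_\theta\ge0$. Note that $\lambda\omega^4\asymp1$. By monotonicity and (D.3),

$$v[\beta_\theta]\le\sum_{j,l}\frac{e_{jl}^2}{2n\lambda\rho_{jl}+n/(2|\mathcal X|)}\le C\varepsilon .\tag{E.1}$$

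Let $A(\theta)=\int\psi\,v[\beta_\theta]=\operatorname{tr}(K_\theta F_\psi)$, where $K_\theta=(Q+F_{\beta_\theta})^{-1}$. Then

$$-A'(\theta)=\frac n{|\mathcal X|}\operatorname{tr}(K_\theta F_\psi K_\theta F_\psi).$$

This trace can only decrease if $K_\theta$ is replaced by the smaller, diagonal operator corresponding to the constant intensity $2n/|\mathcal X|$. Thus

$$-A'(\theta)\ge\frac cn\sum_{(j,l),(j',l')}\frac{\big(\int\psi\,e_{jl}e_{j'l'}\big)^2}{(1+\lambda\rho_{jl})(1+\lambda\rho_{j'l'})}.$$

Keep the terms with $j'=j$, $l'=l+l_0$, $1\le l\le l_0$ and $\eta_j\le\lambda^{-1/2}$. Each integral equals $1/2$, and each denominator is bounded. By Weyl's law there are at least $c\lambda^{-3/4}$ such terms.

So $-A'\ge c\varepsilon$. For at least one choice $\theta\in\{0,1/2\}$, writing $\beta=\beta_\theta$ and $N=N_\theta$, we have

$$\Big|\int\psi\,v[\beta]\Big|\ge c\varepsilon .\tag{E.2}$$

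**Step 2: a pattern whose fit is close to $\beta$.** For independent points with density $N/n$, the expectation of $|\sum_i\phi(x_i)-\int N\phi|^2$ is at most $n\kappa$. Fix a pattern satisfying this bound.

By construction, $\langle\log\beta,u\rangle+\int\beta u=\int Nu$ for all $u\in V$. Subtract this from (2) and take $u=\hat g-\log\beta$:

$$D(\hat\gamma,\beta)+\|u\|^2=\sum_iu(x_i)-\int Nu\le\sqrt{n\kappa}\,\|u\| .$$

Hence $D(\hat\gamma,\beta)\le n\kappa/4=o(n)$. By (C.2) and (D.2), also $H^2(\tilde\gamma,\beta)=o(n)$.

In particular, $\hat\gamma$ and $\tilde\gamma$ exceed $cn$ outside a set of vanishing measure. Now (A.1) and (D.2) give

$$(\tilde v-v[\beta])/\varepsilon\to0\quad\text{in measure}.\tag{E.3}$$

**Step 3: the two fits differ.** Suppose that $\int|\tilde\gamma-\hat\gamma|=o(n\varepsilon)$ along a subsequence. Put $\delta=\tilde g-\hat g$. Testing (2) with $\psi$ gives

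$$2n\lambda\omega^4\int\delta\psi=\int(\hat\gamma-\tilde\gamma)\psi,$$

so $\int\delta\psi=o(\varepsilon)$.

Moreover, $\varepsilon^{-1}\log(\tilde\gamma/\hat\gamma)\to0$ in measure, and $\log(\tilde\gamma/\hat\gamma)=\delta+\tilde v/2$. By (E.3),

$$y:=(\delta+v[\beta]/2)/\varepsilon\to0\quad\text{in measure}.$$

Extend functions evenly and $2T$-periodically in time, and define

$$\mathsf Du(t)=u(t+\pi/\omega)-2u(t)+u(t-\pi/\omega).$$

The operator $\mathsf D$ is self-adjoint on $L^2(\mathcal X)$, has norm at most 4, and satisfies $\mathsf D\psi=-4\psi$. The cosine expansion, (C.2) and (D.2) give

$$\|\mathsf D\delta\|_{L^2}\le(\pi/\omega)^2\|\partial_t^2\delta\|_{L^2}\le C\|\delta\|/\sqrt n\le C\varepsilon .$$

Together with (E.1), this shows that $\mathsf Dy$ is bounded in $L^2$. It also tends to zero in measure, and hence in $L^1$. Therefore

$$\int\psi y=-\tfrac14\int\psi\,\mathsf Dy\to0 .$$

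Since $\int\delta\psi=o(\varepsilon)$, we conclude that $\int\psi\,v[\beta]=o(\varepsilon)$, contradicting (E.2). □
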